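\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\snr}{\mathrm{snr}}
\newcommand{\En}{\mathrm{En}}

\title{Reciprocity in Gaussian Networks under Approximately Additive Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reversing the links of a network and exchanging its sources with its destinations gives its reciprocal. Linear codes achieve the same rates on a linear deterministic network and on its reciprocal. For Gaussian networks, such results have been obtained one topology or one scheme at a time. We prove one for every Gaussian network with multiple unicast flows. The \emph{additive defect} $\sigma$ of a code is, roughly, the number of bits per channel use needed to describe the sum of the signals sent in two runs, given the sum of their messages. We show that rates achievable with defect $\sigma$ on a network with $N$ antennas are achievable on the reciprocal up to a loss of $O(N(N+\sigma))$ bits per flow, and with a defect of the same order. The bound is independent of the gains and the block length. It gives a constant gap for all lattice schemes with a bounded number of quantizer dimensions per channel use, whatever decoders they use. Codes of defect $o(\log\snr)$ achieve exactly the same degrees of freedom in both directions. With no restriction on the code, an interference channel with at least three users and invertible $N_0\times N_0$ cross links has $N_0/2$ degrees of freedom per user if and only if its reciprocal does.
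\end{abstract}

\section{Introduction}

We study a wireless network $\mc N$ with $M$ nodes that carries $n$ independent messages. Message $k$ travels from a node $\mc S_k$ to a different node $\mc D_k$. Any node may relay, and may be the source or destination of several messages. Each node has at least one full-duplex antenna, and there are $N$ antennas in all. In the \emph{Gaussian model}, the stacked signals at time $m$ satisfy
\begin{equation}
y[m]=Gx[m]+z[m],\qquad G\in\mb R^{N\times N}.
\end{equation}
The noise samples are independent standard Gaussians, and every antenna has average power at most one. The matrix $G$ is arbitrary, so multiple hops, cycles, feedback and cooperation are included. The \emph{linear deterministic model} \cite{ADT} drops the noise and takes $G$, $x$ and $y$ over a prime field $\mb F_q$. In either model, the \emph{reciprocal} $\mc N'$ has gain matrix $G^{\mathsf T}$ and sends message $k$ from $\mc D_k$ to $\mc S_k$.

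Many Gaussian networks have turned out to have the same capacity as their reciprocals, to within a constant number of bits. Examples are:
\begin{itemize}
\item the many-to-one and one-to-many interference channels \cite{BPT}, and the two-user MIMO interference channel \cite{KV};
\item interference channels with cooperating transmitters and with cooperating receivers \cite{PV,WT};
\item broadcast and multiple access relay networks \cite{KRV}.
\end{itemize}
These results come from approximating both capacities and comparing the answers. Wang and Tse \cite{WT} noted that their two Gaussian schemes are not reciprocal to each other, and conjectured that lattice strategies could be.

Raja, Prabhakaran and Viswanath \cite{RPV} looked for a common explanation. They showed that transposing every matrix of a linear code for a linear deterministic network gives a code for the reciprocal. This extends the reversibility of linear wireline codes \cite{Riis}; nonlinear solutions need not be reversible \cite{DZ}. The argument does not apply to Gaussian networks, where noise, power constraints, quantization and decoding all break linearity. There, duality is known for the multiple access and broadcast channels \cite{JVG} and for particular schemes: beamforming alignment \cite{GCJ}, and uplink--downlink pairs with amplify-and-forward relays \cite{JG}, linear feedback \cite{BSW}, integer forcing \cite{HNS} or compressing relays \cite{LLPY}. In their own settings those results are sharper than ours. We know of none that covers arbitrary topologies with relays that quantize or decode.

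We replace linearity by a number, the additive defect, which is defined for every code and measures how far it is from obeying superposition. Our main result can be summarized as follows: \emph{on any Gaussian network, rates achievable with bounded additive defect are achievable on the reciprocal, again with bounded defect, to within a gap that does not depend on the gains.} The result is not informative when the defect is comparable to the rates, as it typically is for i.i.d.\ random codebooks. We do not claim that capacity itself is always reciprocal.

A code of small defect has no matrices to transpose. One might try to round it to a linear code with the polynomial Freiman--Ruzsa theorem \cite{GGMT}, but the constants there depend on the characteristic, which for us grows with the gains. Instead, we view a node as the set of its input--output histories, and take as its transpose a subset of the large Fourier spectrum of that set. An uncertainty principle shows that this subset can be run causally in reversed time. The total loss, over all time steps together, is controlled by the defect.

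Section \ref{sec:setup} defines the defect and states the main theorem. Section \ref{sec:node} transposes a single node. Section \ref{sec:det} proves reciprocity for finite networks whose channels are almost linear, and the appendix reduces Gaussian networks to these. Section \ref{sec:special} treats linear deterministic networks, lattice codes, degrees of freedom and interference channels.

\section{Main Results}

\subsection{Gaussian network}\label{sec:setup}

Logarithms are binary, and floors and fractional parts $\{\cdot\}$ act entrywise. A code of length $T$ has a message vector $W$ uniform on $\mc W=\prod_k\mb F_p^{r_k}$, where the prime $p$ is chosen with the code. The rate of message $k$ is $r_k\log p/T$. A node transmits arbitrary measurable functions of its own messages and past observations. The estimate $\hat W_k$ is an arbitrary measurable function of everything known to $\mc D_k$. Write $X,Y\in\mb R^{NT}$ for all the transmitted and received samples.

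Let $q$ be the least prime greater than $\sum_{a,b}|G_{ab}|$, so that input details finer than $1/q$ arrive below the noise level. Let $\Phi=\{Y\}$, the part of the received signals below the noise level. Draw two runs $(W,X)$ and $(\tilde W,\tilde X)$ of the code, conditionally independent given a common $\Phi$. The \emph{additive defect} of the code is
\begin{equation}
\frac1T\,H\big(\fl{q(X+\tilde X)}\;\big|\;W+\tilde W,\ \Phi\big).
\end{equation}
For a linear deterministic network it is $H(X+\tilde X\mid W+\tilde W)/T$, with independent runs. Linear codes then have defect zero.

A tuple $R$ is \emph{$\sigma$-achievable} if for every $\epsilon>0$ there is a code with $T\ge1/\epsilon$, error probability at most $\epsilon$, rates at least $R_k-\epsilon$ and defect at most $\sigma+\epsilon$. The cut-set bound keeps $\log|\mc W|/T$ bounded as $\epsilon\to0$.

\begin{theorem}\label{thm:main}
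There is an absolute constant $c$ with the following property. Let $\mc N$ be a Gaussian network with $N$ antennas, let $\sigma\ge0$, and put $\eta=cN(N+\sigma)$. If $(R_1,\ldots,R_n)$ is $\sigma$-achievable on $\mc N$, then
\[
\big((R_1-\eta)^+,\ldots,(R_n-\eta)^+\big)
\]
is $\eta$-achievable on $\mc N'$.
\end{theorem}

The conclusion has the same form as the hypothesis, so the class of codes of bounded defect is preserved. The proof shows that the new code exists but does not make it explicit, and we have not computed $c$.

We will often use that $\sum_{v\in\mb Z^t}2^{-\|v\|_1}=3^t$. It follows that at most $12^t$ integer vectors have $\|v\|_1\le2t$, and that a random $v\in\mb Z^t$ satisfies
\begin{equation}\label{eq:int}
H(v)\le t\log3+\mb E\|v\|_1 .
\end{equation}
For example, each entry of $\nu[m]=\fl{y[m]}-\fl{Gx[m]}$ is within one of the corresponding noise sample. Hence
\begin{equation}\label{eq:nu}
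H(\nu)\le NT\log12<4NT .
\end{equation}
By induction on time, $(W,\nu,\Phi)$ determines the whole run. So the defect of any code is at most its sum rate plus $8N$, and the $\sigma$-achievable tuples exhaust the capacity region as $\sigma$ grows.

\subsection{Transposing a node}\label{sec:node}

For a finite set $A$ in an abelian group, write $3A=A+A+A$, and let $\En(A)$ count the solutions of $a_1+a_2=a_3+a_4$ in $A$. We use two standard results \cite{TV}.
\begin{itemize}
\item \emph{Pl\"unnecke:} if $|A+A|\le K|A|$, then $|3A|\le K^3|A|$.
\item \emph{Balog--Szemer\'edi--Gowers (BSG):} if $\En(A)\ge|A|^3/K$, then some $A'\subseteq A$ has $|A'|\ge(2K)^{-C}|A|$ and $|A'+A'|\le(2K)^C|A'|$, where $C$ is absolute.
\end{itemize}
We also use that, for a homomorphism $\pi$ and finite sets $A,B$,
\begin{equation}\label{eq:fib}
|\pi(A)|\cdot\max_s|B\cap\pi^{-1}(s)|\le|A+B| .
\end{equation}
To see this, pick one element of $A$ over each point of $\pi(A)$. The translates of a fibre of $B$ by these elements are disjoint.

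Let $P=P_1\times\cdots\times P_L$ be a product of finite abelian groups. Read \emph{forwards}, a set $A\subseteq P$ is a tree. The children at level $t$ of a prefix $(a_1,\ldots,a_{t-1})$ are the values $a_t$ that follow it in some element of $A$. Read \emph{backwards}, the children at level $t$ of a suffix $(a_{t+1},\ldots,a_L)$ are the values that precede it. A tree is \emph{regular} if the number of children depends only on the level. The next lemma is a standard pigeonholing device; see, e.g., \cite{Bou}.

\begin{lemma}\label{lem:reg}
For either direction of reading, a nonempty $A\subseteq P$ has a regular subset of size at least $|A|/\prod_t(2+2\log|P_t|)$.
\end{lemma}
\begin{proof}
Work from the leaves to the root. When level $t$ is reached, all subtrees below it have equal size. Classify the parents by the integer part $i$ of the logarithm of their number of children. Keep the class with the most leaves, and trim each of its parents to $2^i$ children.
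\end{proof}

Give each $P_t$ a nondegenerate bicharacter $\chi_t$. Put $\chi(a,b)=\prod_t\chi_t(a_t,b_t)$ and
\[
\beta_A(b)=\frac1{|A|}\sum_{a\in A}\chi(a,b).
\]
The following uncertainty principle is what reverses time. It iterates the Hilbert--Schmidt bound of \cite{DS}, much as in the fractal uncertainty principle of \cite{DJ}.

\begin{lemma}\label{lem:unc}
Suppose each prefix of $A$ has at most $n_t$ children at level $t$, and each suffix of $B$ has at most $n'_t$. Then
\[
\frac{|A|}{|P|}\sum_{b\in B}|\beta_A(b)|^2\le\prod_{t=1}^L\min\Big(1,\frac{n_tn'_t}{|P_t|}\Big).
\]
\end{lemma}
\begin{proof}
Let $f_{L+1}=|A|^{-1/2}1_A$. For $t=L,\ldots,1$, obtain $f_t$ by applying the unitary Fourier transform to coordinate $t$ of $f_{t+1}$, and then setting the result to zero unless $(b_t,\ldots,b_L)$ is a suffix of $B$. Thus $f_t$ is a function of $(a_1,\ldots,a_{t-1},b_t,\ldots,b_L)$, and it vanishes unless $(a_1,\ldots,a_{t-1})$ is a prefix of $A$. The left side of the claim is $\|f_1\|_2^2$.

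With all other coordinates fixed, the step from $f_{t+1}$ to $f_t$ applies a submatrix of a unitary matrix. It has at most $n_t$ columns and $n'_t$ rows, and its entries have modulus $|P_t|^{-1/2}$. Its squared norm is therefore at most $\min(1,n_tn'_t/|P_t|)$.
\end{proof}

Now let $L$ be even. Call the odd levels \emph{inputs} and the even levels \emph{outputs}, and put
\[
I=\prod_{t\text{ odd}}|P_t|,\qquad J=\prod_{t\text{ even}}|P_t| .
\]
A set is \emph{causal} if, read forwards, every prefix has just one child at each even level.

We work with a parameter $\ell\to\infty$. Each $P_t$ is a vector space of dimension $O(\ell)$ over $\mb F_p$ or $\mb F_q$, while $L,p,q$ and a number $\kappa\ge0$ stay fixed. Write $x\lesssim y$ for $x\le2^{C\kappa\ell+o(\ell)}y$, where the absolute constant $C$ may change from line to line.

\begin{lemma}\label{lem:node}
Let $\Omega\subseteq P$ be nonempty and causal, with $|\Omega+\Omega|\lesssim|\Omega|$. Then there are sets $A,B\subseteq P$, and $S_t\subseteq P_t$ for even $t$, such that:
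\begin{enumerate}
\item[(a)] $|A|\gtrsim I$ and $|A+\Omega|\lesssim I$;
\item[(b)] $|B|\gtrsim J$, $|3B|\lesssim J$, and $|\beta_A(b)|\gtrsim1$ for all $b\in B$;
\item[(c)] $\prod_t|S_t|\lesssim1$, and for every even $t$, every suffix $(b_{t+1},\ldots,b_L)$ of $B$ and every $v\in P_t$, some element of $v+S_t$ is a child of that suffix.
\end{enumerate}
\end{lemma}

Part (c) says that $B$, read backwards, accepts arbitrary values at the former outputs, after a correction drawn from a short list.

\begin{proof}
\emph{Extending the domain.} By Lemma \ref{lem:reg}, take a forward regular $\Omega^*\subseteq\Omega$ with $|\Omega^*|\ge2^{-o(\ell)}|\Omega|$. Let $n_t$ be its numbers of children; these equal one for even $t$. For odd $t$, let $V_t\subseteq P_t$ be a uniformly random subspace of the largest dimension for which $|V_t|\le|P_t|/(2Ln_t)$. If there is no such dimension, or if $t$ is even, let $V_t=0$. With $V=\prod_tV_t$ we have
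\[
2^{-o(\ell)}I\le|\Omega^*||V|\le I .
\]

Call $a\in\Omega^*$ \emph{good} if at no level is $a_t$ congruent modulo $V_t$ to another child of $(a_1,\ldots,a_{t-1})$. A fixed nonzero vector lies in $V_t$ with probability at most $|V_t|/|P_t|$, and never if $V_t=0$. So each $a$ is good with probability at least $1/2$. Fix $V$ for which at least half of $\Omega^*$ is good, and let $A=\{a+v:\ a\text{ good},\ v\in V\}$.

By induction on $t$, the first $t$ coordinates of $a+v$ determine those of $a$. Hence $A$ is causal and $2^{-o(\ell)}I\le|A|\le I$. Both $A+\Omega$ and $A+A$ lie in $\Omega+\Omega+V$, whose size is $\lesssim|\Omega^*||V|\le I$. This proves (a), and shows that $K=|A+A|/|A|\lesssim1$.

\emph{The spectrum.} Parseval's identity and Cauchy--Schwarz give
\[
\sum_b|\beta_A(b)|^2=\frac{|P|}{|A|},\qquad\sum_b|\beta_A(b)|^4\ge\frac{|P|}{K|A|}.
\]
Let $B_1=\{b:|\beta_A(b)|^2\ge1/(2K)\}$. Points outside $B_1$ contribute at most $|P|/(2K|A|)$ to the second sum. Therefore
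\[
\frac{|P|}{2K|A|}\le|B_1|\le\frac{2K|P|}{|A|},
\]
and so $J\lesssim|B_1|\lesssim J$.

As in \cite{Shk}, this set has large energy. Choose $\theta(b)$ of modulus one with $\theta(b)\beta_A(b)\ge0$, and let $F(a)=\sum_{b\in B_1}\theta(b)\chi(a,b)$. The mean of $F$ on $A$ is at least $|B_1|/\sqrt{2K}$. By orthogonality and H\"older's inequality,
\[
|P|\,\En(B_1)\ge\sum_{a\in P}|F(a)|^4\ge\frac{|A||B_1|^4}{4K^2}.
\]
Thus $\En(B_1)\ge|B_1|^3/(8K^3)$. Apply BSG, then Pl\"unnecke, then Lemma \ref{lem:reg}. This gives a backward regular $B\subseteq B_1$ that satisfies (b).

\emph{Reversing time.} Let $n'_t$ be the numbers of children in $B$. By (a) and (b), the left side in Lemma \ref{lem:unc} is $\gtrsim1$. Since $A$ is causal, that lemma gives
\[
\prod_{t\text{ even}}|P_t|/n'_t\lesssim1 .
\]
Let $S_t$ consist of $\lceil(1+\ln|P|)|P_t|/n'_t\rceil$ independent uniform elements of $P_t$. For a given suffix and a given $v$, the set $v+S_t$ misses all children with probability less than $1/|P|$. There are at most $|P|$ such pairs, so some choice of $S_t$ works for all of them. As $L$ is fixed and $\ln|P|=O(\ell)$, we have $\prod_t|S_t|\lesssim1$.
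\end{proof}

\subsection{Almost linear deterministic network}\label{sec:det}

Write $e_q(s)=\exp(2\pi\sqrt{-1}\,s/q)$. Consider a forward network $u[m]=g(\xi[m])$ and a reverse network
\[
u'[m]=g'(\xi'[m])+\nu[m],
\]
where $g,g':\mb F_q^N\to\mb F_q^N$. In both, the $N$ coordinates are divided among the $M$ nodes in the same way. The reverse network has its sources and destinations exchanged. We assume the following for some $\gamma\ge0$.
\begin{itemize}
\item[(A1)] If $\Gamma$ is the graph of $g$ or of $g'$, then $|3\Gamma|\le2^\gamma q^N$.
\item[(A2)] There is $Q\subseteq\mb F_q^N$ with $|Q|\ge2^{-\gamma}q^N$ such that, for all $\xi'$,
\[
\Big|\frac1{|Q|}\sum_{\xi\in Q}e_q\big(\xi'\cdot g(\xi)-\xi\cdot g'(\xi')\big)\Big|\ge2^{-\gamma}.
\]
\item[(A3)] Over $\tau$ channel uses, $H(\nu)\le\gamma\tau$ for every code. There is a set $\mc Z_\tau$ of size at most $2^{\gamma\tau}$ that contains $\nu$ with probability tending to one, uniformly over codes.
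\end{itemize}

\begin{proposition}\label{prop}
Assume (A1)--(A3). Let $W\in\mc W$, $\xi\in\mb F_q^{NT}$, a discrete variable $\Theta$ and a variable $\Phi$ be jointly distributed. Put $u[m]=g(\xi[m])$, and let tildes denote a conditionally independent copy given $\Phi$. Suppose that:
\begin{itemize}
\item[(H1)] given $(\Theta,\Phi)$, each $\xi_j[m]$ is a function of the messages originating at node $j$ and of $u_j[0],\ldots,u_j[m-1]$, and the messages demanded by $j$ are functions of those originating there and of $u_j[0],\ldots,u_j[T-1]$;
\item[(H2)] the sum of $H(\Theta)$, $\log|\mc W|-H(W|\Phi)$ and $H(\xi+\tilde\xi,u+\tilde u\mid W+\tilde W,\Phi)$ is at most $\kappa$.
\end{itemize}
Let $\eta=c_1(M\kappa/T+\gamma)$, where $c_1$ is a suitable absolute constant. Then the reverse network has codes of length $T\ell$, $\ell\to\infty$, with vanishing error probability and rates at least $r_k\log p/T-\eta-o(1)$. For any coupling of two runs of such a code, the sum of the transmitted symbols has entropy at most $(\eta+o(1))T\ell$ given the sum of the messages.
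\end{proposition}

\begin{proof}
\emph{Step 1: a set of runs with small doubling.} Condition on a value of $\Phi$ for which (H1) holds and the three terms of (H2), each conditioned on that value, sum to at most $\kappa$. Enumerate the values of $\Theta$ by integers, so that $Z=(W,\xi,u,\Theta)$ lies in an abelian group. Then
\[
H(Z)\ge\log|\mc W|-\kappa,\quad H(Z+\tilde Z)\le\log|\mc W|+3\kappa .
\]
Take $\ell$ independent copies, and put $\mb W=\mc W^\ell$. Let $\mc T$ be the set of weakly typical sequences of $Z$ whose $\Theta$ component is also typical. Let the tolerance tend to zero slowly enough that $\mc T$ has probability tending to one.

Every element of $\mc T$ has probability $2^{-\ell H(Z)+o(\ell)}$, so $|\mc T|\gtrsim|\mb W|$. At least $2^{-o(\ell)}|\mc T|^2$ pairs from $\mc T$ have their sum in the typical set of $Z+\tilde Z$, which has size $\lesssim|\mc T|$. By Cauchy--Schwarz, $\En(\mc T)\gtrsim|\mc T|^3$.

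Apply BSG. The $\Theta$ component takes $\lesssim1$ values, so we may restrict the resulting subset to its most frequent value and then drop that component. We obtain a set $\Omega$ of triples $(w,\xi,u)$ with
\[
|\Omega|\gtrsim|\mb W|,\qquad|3\Omega|\lesssim|\Omega|,
\]
the second bound by Pl\"unnecke.

\emph{Step 2: the local sets.} Run the $\ell$ copies side by side, in $T$ rounds of $\ell$ channel uses. Node $j$ has $L=2T+2$ ports. In order, they hold
\[
w_j^{\rm own},\ \xi_j[0],\ u_j[0],\ \ldots,\ \xi_j[T-1],\ u_j[T-1],\ w_j^{\rm dem},
\]
where the first and last are its own and its demanded messages. Let $\Omega_j$ be the image of $\Omega$ on these ports. It is causal by (H1). If $f$ is the size of the largest fibre of $\Omega\to\Omega_j$, then \eqref{eq:fib} gives
\[
|\Omega_j+\Omega_j|f\le|3\Omega|\lesssim|\Omega|\le|\Omega_j|f .
\]
So Lemma \ref{lem:node} applies and gives $A_j$, $B_j$ and correction sets. We use the bicharacter $e_p(a\cdot b)$ or $e_q(a\cdot b)$ on output ports, and its conjugate on input ports.

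Treat the channel as one more component, $j=0$, with input $\xi$ and output $u$, so that $I_0=J_0=q^{NT\ell}$. Let $\Omega_0$ be the $T\ell$-th power of the graph of $g$, and $A_0$ that of its restriction to $Q$. Let $B_0$ be the $T\ell$-th power of the graph of $g'$, with $\xi'$ placed on the output port and $g'(\xi')$ on the input port. By (A1) and (A2), these sets satisfy parts (a) and (b) of Lemma \ref{lem:node} up to factors $2^{\gamma T\ell}$.

Each component of $\xi$ or $u$ is a \emph{wire} joining an output port to an input port. Let $\mb X=\mb F_q^{2NT\ell}$ be the group of wire values. Then $\prod_jI_j=\prod_jJ_j=|\mb X||\mb W|$.

Write $x\preceq y$ for $x\le2^{C(M\kappa+\gamma T)\ell+o(\ell)}y$ with $C$ absolute. Put $A=\prod_jA_j$ and $B=\prod_jB_j$, and regard $\Omega$ as a subset of $\prod_j\Omega_j$. Multiplying the local bounds gives
\begin{equation}\label{eq:glob}
\begin{gathered}
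|A|,\,|B|\succeq|\mb X||\mb W|,\qquad|A+\Omega|,\,|3B|\preceq|\mb X||\mb W|,\\
|\beta_A(b)|\succeq1\quad\text{for all }b\in B .
\end{gathered}
\end{equation}

\emph{Step 3: the reverse code.} Node $j$ builds an element of $B_j$ from the last port to the first. At an odd port it chooses the first available child and emits it. This is a transmission or, at port $1$, its estimate of the messages it now demands. At an even port $t$ it is given a value $v$. This is a reception or, at port $L$, the messages it now originates. It records the first child in $v+S_t$, which exists by Lemma \ref{lem:node}(c). The rule is causal and is defined for all inputs.

A run produces an element $b\in B$. Write $b=(\hat w',w',o',i')$ for the estimates, the recorded messages, the values emitted onto the wires, and the values recorded from them. Define the homomorphisms
\[
E'(b)=i'-o',\qquad\Delta'(b)=\hat w'-w' .
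\]
Suppose the true messages are $v\in\mb W$, and an arbitrary disturbance $\nu\in\mb X$ is added to the wires. Then
\begin{equation}\label{eq:run}
(E'(b),w'(b))\in(\nu,v)+S ,
\end{equation}
where $S\subseteq\mb X\times\mb W$ is the product of all the correction sets, with no correction at the channel. We have $|S|\preceq1$. Since $(\nu,v)$ is arbitrary,
\begin{equation}\label{eq:onto}
|(E',w')(B)|\succeq|\mb X||\mb W|,\qquad|E'(B)|\succeq|\mb X| .
\end{equation}

\emph{Step 4: the reverse code has few error patterns.} Write a forward element, in the same order of coordinates, as $a=(w,\hat w,i,o)$. These are the message inputs, the message outputs, and the input and output ports of the wires. Put $E=i-o$ and $\Delta=\hat w-w$. Then
\begin{align*}
\chi(a,b)&=e_p(\hat w\cdot w'-w\cdot\hat w')\,e_q(o\cdot i'-i\cdot o')\\
&=e_p(\Delta\cdot w'-w\cdot\Delta')\,e_q(o\cdot E'-E\cdot o').
\end{align*}
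After these invertible changes of coordinates, the pairing has two levels, each of order $|\mb X||\mb W|$. The first pairs $(E,\Delta)$ with $(o',w')$. The second pairs $(o,w)$ with $(E',\Delta')$.

Let $n_1=|(E,\Delta)(A)|$, and let $n'_1$ be the size of the largest fibre of $(E',\Delta')$ on $B$. Lemma \ref{lem:unc} and \eqref{eq:glob} give $n_1n'_1\succeq|\mb X||\mb W|$. The runs in $\Omega$ are consistent and correct, so $(E,\Delta)$ vanishes on $\Omega$. By \eqref{eq:fib}, $n_1\le|A+\Omega|/|\Omega|\preceq|\mb X|$. Hence $n'_1\succeq|\mb W|$.

Let $D=(E',\Delta')(B)$. By \eqref{eq:fib},
\[
|D+D|\le|3B|/n'_1\preceq|\mb X| .
\]
Apply \eqref{eq:fib} to $D$ and the projection onto $E'$. Together with \eqref{eq:onto}, this shows that each value of $E'$ occurs in $D$ with $\preceq1$ values of $\Delta'$.

The error of a run is $\hat w'-v=\Delta'(b)+(w'(b)-v)$. By \eqref{eq:run}, for each disturbance $\nu$ it lies in a set $\mc E_\nu$ that does not depend on $v$ and has size $\preceq1$.

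\emph{Step 5: removing the errors.} In the actual reverse network, the disturbance is the noise on the wires leaving the channel. Let $\mc E$ be the union of the $\mc E_\nu$ over $\nu\in\mc Z_{T\ell}$. Then $|\mc E|\preceq1$.

Let $\mc E_k$ be the projection of $\mc E$ onto message $k$. Choose a maximal subspace $C_k\subseteq\mb F_p^{r_k\ell}$ that meets $\mc E_k-\mc E_k$ only in zero. By maximality, every vector is an element of $C_k$ plus a scalar multiple of an element of $\mc E_k-\mc E_k$. So
\[
|C_k|\ge p^{r_k\ell-1}/|\mc E|^2 .
\]
Use $C_k$ as the space of message $k$. Whenever $\nu\in\mc Z_{T\ell}$, the message is the only element of $C_k$ in $\hat w'_k-\mc E_k$. This gives the stated rates and a vanishing error probability.

\emph{Step 6: additivity.} By \eqref{eq:fib}, \eqref{eq:glob} and \eqref{eq:onto}, every fibre of $(E',w')$ on $B+B$ has size $\preceq1$. Fix the noise sequences of two runs and the sum of their messages. By \eqref{eq:run}, $b+\tilde b$ lies in one of at most $|S|^2$ such fibres. The transmitted symbols are coordinates of $b$, and the two noise sequences have entropy at most $2\gamma T\ell$. This proves the last claim.
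\end{proof}

The appendix derives Theorem \ref{thm:main} from this proposition.

\subsection{Some special cases}\label{sec:special}

\noindent{\em Linear deterministic networks:} Here the loss is proportional to the defect.

\begin{theorem}
There is an absolute constant $c$ such that, if $R$ is $\sigma$-achievable on a linear deterministic network with $M$ nodes, then $((R_k-cM\sigma)^+)_k$ is $cM\sigma$-achievable on its reciprocal.
\end{theorem}
\begin{proof}
Take $g=G$, $g'=G^{\mathsf T}$, $\nu=0$ and $\gamma=0$. For a code with error probability at most $\epsilon$, let $\xi=X$, let $\Theta=\hat W-W$ and let $\Phi$ be constant. By Fano's inequality, Proposition \ref{prop} applies with $\kappa=(\sigma+\epsilon)T+1+\epsilon\log|\mc W|$. Let $\epsilon\to0$.
\end{proof}

At $\sigma=0$, the rates of linear codes carry over without loss, as in \cite{RPV}. The theorem shows that this is stable under departures from linearity, uniformly in the field.

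\medskip\noindent{\em Lattice codes:} Consider a list of real vectors that includes every $x[m]$ and $y[m]$, with $x[m]$ before $y[m]$. Each entry other than the $y[m]$ has a fixed rule of one of two kinds:
\begin{itemize}
\item it is an affine function of earlier entries; or
\item it is a point of the coset $\lambda_i(W)+\Lambda_i$ nearest to a specified earlier entry, where $\Lambda_i\subset\mb R^{d_i}$ is a full-rank lattice and $\lambda_i:\mc W\to\mb R^{d_i}/\Lambda_i$ is a homomorphism.
\end{itemize}
Call a sequence of reliable codes a \emph{lattice scheme of dimension $d$} if its signals obey such rules with probability tending to one, and $\sum_id_i\le dT$.

The definition does not say how a node finds the value it must send, so relays and destinations may use any decoders. With dithers fixed, the rules express nested lattice encoding \cite{EZ}, lattice quantization, binning and dirty paper coding \cite{ZSE}, compute-and-forward \cite{NG} and amplify-and-forward. They also express real interference alignment \cite{MGMK} with linear outer codes. These may be combined over any number of blocks.

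\begin{corollary}
If a lattice scheme of dimension $d$ achieves $R$ on a Gaussian network, then the reciprocal achieves $R$ to within $O(N(N+d))$ bits per flow.
\end{corollary}
\begin{proof}
We bound the defect. Suppose the rules fail with probability $\epsilon$. Given $W+\tilde W$ and $\Phi$, reveal $\nu$, $\tilde\nu$ and whether either run fails. By \eqref{eq:nu}, this costs at most $8NT+1$ bits. If one fails, reveal $W$, which determines both runs.

Otherwise, reveal the sum of the two lists entry by entry. An affine entry costs nothing. Given $x[m]+\tilde x[m]$, the vector $\fl{Gx[m]}+\fl{G\tilde x[m]}$ has at most $2^N$ values, and hence so does $y[m]+\tilde y[m]$. For a lattice entry, the sum lies in a known coset of $\Lambda_i$ and in a known translate of twice the Voronoi cell. Comparing volumes leaves at most $3^{d_i}$ values. The defect is therefore at most
\[
9N+d\log3+(1+2\epsilon\log|\mc W|)/T .
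\]
Now apply Theorem \ref{thm:main}.
\end{proof}

The reciprocal code has bounded defect, but need not be a lattice scheme. Some loss is unavoidable. Take $N/3$ parallel links between two nodes, each with two transmit antennas, one receive antenna and gains $h$. Lattice codes \cite{EZ} achieve $\frac N6\log(1+4h^2)$, while the reciprocal has capacity $\frac N6\log(1+2h^2)$. The difference tends to $N/6$. For $d$ of order $N$, the worst-case gap thus lies between order $N$ and order $N^2$.

\medskip\noindent{\em Degrees of freedom:} Replace $G$ by $\sqrt{\snr}\,G$. Let the \emph{additive degrees of freedom region} consist of all limits of $R(\snr)/(\frac12\log\snr)$ as $\snr\to\infty$, where $R(\snr)$ is achievable with defect $o(\log\snr)$.

\begin{corollary}
For every gain matrix, a Gaussian network and its reciprocal have the same additive degrees of freedom region.
\end{corollary}
\begin{proof}
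In Theorem \ref{thm:main}, $\sigma=o(\log\snr)$ gives $\eta=o(\log\snr)$. Apply this in both directions.
\end{proof}

\noindent{\em Interference channels:} Sometimes the channel forces every good code to be nearly additive, and no assumption on the code remains. Consider $n$ transmitter--receiver pairs with $N_0$ antennas at each node. The gain from transmitter $l$ to receiver $k$ is $\sqrt{\snr}\,G_{kl}$, and there are no other links. Let $C_{\rm sym}$ be the symmetric capacity over all codes, and put
\[
\delta=\big(\tfrac{N_0}4\log\snr-C_{\rm sym}\big)^+ .
\]
Define $\delta'$ in the same way for the reciprocal.

\begin{theorem}\label{thm:ic}
Let $n\ge3$, and let $G_{kl}$ be invertible for all $k\ne l$. There is a constant $C$, depending only on the matrices $G_{kl}$, such that $\delta'\le C(1+\delta)$ for all $\snr\ge1$. In particular, $N_0/2$ degrees of freedom per user are achievable on the channel if and only if they are achievable on its reciprocal.
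\end{theorem}

No genericity or Diophantine condition is needed. The proof is at the end of the appendix.

\appendix

\noindent{\em Discretizing a Gaussian network (proof of Theorem \ref{thm:main}):} Identify $\mb F_q$ with $\{0,\ldots,q-1\}$, and put
\[
g(\xi)=\fl{G\xi/q}\bmod q,\quad g'(\xi')=\fl{G^{\mathsf T}\xi'/q}\bmod q .
\]
These are versions of the truncated and discrete superposition models \cite{ADT,AK}. We check (A1)--(A3) with $\gamma=2N\log(6N)$.

Fix $\xi_1+\cdots+\xi_s$ modulo $q$. The integer sum then has at most $s^N$ values. For each of them, the sum of the floors has at most $s^N$ values. Hence
\begin{equation}\label{eq:carry}
g(\xi_1)+\cdots+g(\xi_s)\text{ has at most }s^{2N}\text{ values},
\end{equation}
and likewise for $g'$. Taking $s=3$ gives (A1).

For (A2), put $x=\xi/q$ and $x'=\xi'/q$. Since $x'\cdot Gx=x\cdot G^{\mathsf T}x'$,
\[
\frac{\xi'\cdot g(\xi)-\xi\cdot g'(\xi')}q\equiv x\cdot\{G^{\mathsf T}x'\}-x'\cdot\{Gx\}\pmod1 .
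\]
Divide $[0,1)^{2N}$ into $2^\gamma$ cubes of side $1/(6N)$. Let $Q$ consist of the $\xi$ for which $(x,\{Gx\})$ lies in the most popular cube. For fixed $\xi'$, the right side varies over $Q$ by at most $1/3$. So the average in (A2) has modulus at least $\cos(\pi/3)=1/2$.

On $\mc N'$, let the nodes transmit $x'=\xi'/q$, which meets the power constraint. Let them keep $\fl{y'}\bmod q=g'(\xi')+\nu$. The entropy bound in (A3) follows from \eqref{eq:nu}. Each entry of $\nu$ is within one of a noise sample $z$, and $\mb E|z|<1$. So $\|\nu\|_1\le2N\tau$ with probability tending to one, uniformly over codes. There are at most $12^{N\tau}$ such vectors, which gives (A3).

Now take a code on $\mc N$ with error probability at most $\epsilon$ and defect at most $\sigma+\epsilon$. Put
\begin{gather*}
\xi=\fl{q\{X\}}=\fl{qX}\bmod q,\qquad U=\fl Y,\\
\omega=U-\fl{G\xi/q},\qquad\Theta=(\hat W-W,\ \omega,\ \fl{U/q}),
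\end{gather*}
where $G$ acts at each time separately. We have $U\equiv u+\omega\pmod q$. So, given $(\Theta,\Phi)$, the symbol $u_j[m]$ determines $y_j[m]$, and $\hat W_k$ determines $W_k$. This is (H1).

We bound the three terms of (H2) in turn. The power constraint gives $\mb E\|X\|_1\le NT$, and the choice of $q$ gives $\|GX\|_1\le q\|X\|_1$. By \eqref{eq:int}, both $\fl X$ and $\fl{U/q}$ have entropy $O(NT)$. The entries of $G(\{X\}-\xi/q)$ are less than one in absolute value. So each entry of $\omega-\fl{G\fl X}$ is within three of a noise sample, and $H(\omega)=O(NT)$. With Fano's inequality,
\begin{equation}\label{eq:theta}
H(\Theta)\le O(NT)+1+\epsilon\log|\mc W| .
\end{equation}

Given $W$ and all earlier noise samples, an entry of $\Phi$ is a shifted standard Gaussian reduced modulo one. Its density is at most $2$. Thus $h(\Phi|W)\ge-NT$, while $h(\Phi)\le0$. Therefore
\begin{equation}\label{eq:phi}
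\log|\mc W|-H(W|\Phi)=I(W;\Phi)\le NT .
\end{equation}

Finally, $\fl{q(X+\tilde X)}$ determines $\xi+\tilde\xi$ in $\mb F_q^{NT}$ up to $NT$ bits. By \eqref{eq:carry}, the latter determines $u+\tilde u$ up to $2NT$ bits. The third term is thus at most $(\sigma+\epsilon+3N)T$.

For small $\epsilon$, (H2) holds with $\kappa=O((\sigma+N)T)$. Since $M\le N$ and $\gamma=O(N^2)$, Proposition \ref{prop} gives reliable codes on $\mc N'$ that lose $O(N(N+\sigma))$ bits per flow. The prime $q$ is the same for both networks. For these codes, $q(X'+\tilde X')$ is determined by $\xi'+\tilde\xi'$ modulo $q$ and one carry bit per sample. So their defect is also $O(N(N+\sigma))$. \hfill$\Box$

\medskip\noindent{\em Proof of Theorem \ref{thm:ic}:} We first show that every codebook has small doubling. Sumset inequalities were brought to the interference channel in \cite{EO,WSV}. Implied constants now depend on the $G_{kl}$, but not on $\snr$. The ratio $q/\sqrt{\snr}$ is bounded above and below, by Bertrand's postulate.

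Fix $\snr$. Take a code of common rate $R\ge\frac{N_0}4\log\snr-\delta-1$, with $T$ large and $\epsilon$ small enough that $\log q$ and all Fano terms are $O(T)$. Define $\xi$, $\Theta$ and $\Phi$ as above. Together they determine $W$, and each $\xi_l$ is a function of $W_l$. By \eqref{eq:theta} and \eqref{eq:phi},
\begin{equation}\label{eq:xi}
TR-O(T)\le H(\xi_l)\le TR .
\end{equation}

Take distinct $k,l,l'$, and put
\[
A=\fl{\sqrt{\snr}\,G_{kl}X_l},\qquad B=\fl{\sqrt{\snr}\,G_{kl'}X_{l'}} .
\]
By invertibility, $A$ determines $\xi_l$ up to $O(T)$ bits, and $B$ does the same for $\xi_{l'}$. Hence $H(A),H(B)\ge TR-O(T)$.

Let $Y^*$ be the sum of these two interfering signals and the noise at receiver $k$. By \eqref{eq:int}, $H(A+B|Y^*)=O(T)$. Also $I(A+B;Y^*)\le I(X_l,X_{l'};Y^*)\le h(Y^*)$. Adding the other, independent, interferers cannot lower differential entropy. Fano's inequality and the power constraint now give
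\begin{align*}
H(A+B)&\le h(Y_k|W_k)+O(T)\\
&\le h(Y_k)-TR+O(T)\\
&\le T(R+2\delta)+O(T).
\end{align*}

Let $\tilde A$ be a copy of $A$, coupled to it in any way, and take $B$ independent of the pair. The sum $A+\tilde A$ is a function of $(A,\tilde A)$ and also of $(A+B,\tilde A-B)$. Submodularity of entropy gives
\[
H(A+\tilde A)\le H(A+B)+H(\tilde A-B)-H(B).
\]
The sum--difference inequality \cite{Tao} states that independent discrete variables satisfy $H(A-B)\le3H(A+B)-H(A)-H(B)$. Moreover, $A+\tilde A$ determines $\xi_l+\tilde\xi_l$ up to $O(T)$ bits. So, for every coupling of two runs,
\begin{equation}\label{eq:dbl}
H(\xi_l+\tilde\xi_l)\le T(R+8\delta)+O(T).
\end{equation}

It remains to label the codewords linearly. Let $r=\fl{TR/\log q}$. Under a uniformly random linear map to $\mb F_q^r$, a given value of $\xi_l$ collides with at most $2^{TR}q^{-r}\le q$ other values on average. So some linear image $W_l^*$ of $\xi_l$ has $H(\xi_l|W_l^*)\le\log(1+q)$. By \eqref{eq:xi}, $H(W_l^*)\ge TR-O(T)$ and $H(W_l|W_l^*)=O(T)$.

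Let $i_l$ be the position of $W_l$ among the messages with the same label. Since $\sum_{i\ge1}i^{-2}<2$,
\[
H(i_l)\le1+2\,\mb E\log i_l\le1+2H(W_l|W_l^*)=O(T).
\]
Adjoin all the $i_l$ to $\Theta$, and use $W^*$ as the message vector, with $p=q$. Then (H1) holds, and \eqref{eq:phi} gives $H(W^*|\Phi)\ge nTR-O(T)$. Since $W^*+\tilde W^*$ is a function of $\xi+\tilde\xi$,
\begin{multline*}
H(\xi+\tilde\xi\mid W^*+\tilde W^*,\Phi)\\
\le\sum_lH(\xi_l+\tilde\xi_l)-H(W^*|\Phi).
\end{multline*}
By \eqref{eq:dbl} and \eqref{eq:carry}, (H2) holds with $\kappa=O((1+\delta)T)$.

Proposition \ref{prop} now gives the rate $R-O(1+\delta)$ for every user of the reciprocal. Its transmitters hear only noise, and fixing a good realization of that noise yields an ordinary interference channel code. Thus $\delta'\le C(1+\delta)$. Exchanging the two channels gives the final assertion. \hfill$\Box$

\end{document}
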